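# BLIND-EM: LEARNING FROM AN UNKNOWN MIXTURE OF CORRUPTIONS WITHOUT ALIGNMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how many clean samples make up for not knowing the channel that corrupted a large dataset. Each observation passes through one of $M$ known channels, drawn independently of the sample from an arbitrary unknown law. We introduce Blind-EM, an expectation-maximization (EM) algorithm that uses clean samples only to reweight candidate channels. With exact updates and $n$ clean samples, it matches the guarantee of known-channel EM on the corrupted distribution, up to an additive KL error
$$O\Big(\sqrt{\chi\log M/n}+\log M/n\Big).$$
Here $\chi$ is the $\chi^2$-information that an observation carries about which corruption was applied. No alignment or identifiability is assumed. For additive noise with a dominant atom on the Boolean cube, we prove that this is the minimax rate for recovering the clean distribution in squared total variation, over an exponentially large range of $n$ and $\chi$.

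We then consider arbitrary classes of bounded densities on a finite space $\mathcal X$. Every known-channel learner that tolerates a small error in the corrupted distribution can be made blind. At fixed accuracy, tolerance and density bound, this costs $O((1+\chi)\log|\mathcal X|\log M)$ extra clean samples. Without the density bound, no overhead polynomial in these logarithms is possible.

## 1 INTRODUCTION

Large datasets are rarely degraded in one uniform way. One image is blurred, another is compressed, and a third is noisy. We can often list the operations that may have occurred, but not how often each was applied. The unknown frequencies can have as many degrees of freedom as the data distribution itself.

Existing methods follow three routes:

- (a) They assume that the channel is known (Hosseintabar et al., 2025; Lu et al., 2025).
- (b) They fit the channel, or a correction, from unpaired data (Meanti et al., 2025; Levac et al., 2025; Cao et al., 2026; Rodriguez-Munoz et al., 2026).
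- (c) They degrade both datasets until the two look alike (Daras et al., 2025; Anonymous, 2026).

Our starting point is EMAC (Anonymous, 2026), which takes the third route with a general auxiliary channel. Its authors prove population convergence to the clean distribution under exact alignment. They point out that this does not show any statistical gain from corrupted data. This leads to our question: **how many clean samples does it take to learn as well as someone who knows the channel?**

We answer it in terms of *leakage*, the information that an observation reveals about its own corruption. We make the following contributions.

**Method.** We give an EM algorithm that runs many candidate channels together and reweights them with one clean sample at a time.

**Theory.**

- For every mixture of $M$ known channels, Blind-EM with exact updates fits the corrupted distribution through the true channel. It pays only the additive error displayed in the abstract (Theorem 2). On finite spaces, a variant under a pointwise leakage bound runs in time polynomial in $n$, $M$ and the sizes of the spaces (Theorem 3).
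- The joint dependence on leakage, dictionary size and sample size is optimal up to constants. This holds already for stably invertible additive noise on $\mathbb F_2^d$, when $n\le2^{d/10}$ and the leakage is at most $2^{d/2}$ (Theorem 4).
- For arbitrary classes of bounded densities on a finite space, blind learning reduces to error-tolerant known-channel learning. The overhead is linear in the leakage and logarithmic in $|\mathcal X|$ and $M$, and the channels need not be invertible (Theorem 5). Neither the dependence on $|\mathcal X|$ nor the density bound can be removed (Theorem 6).

## 2 PRELIMINARIES

### 2.1 Problem Setup

All spaces are standard Borel, and logarithms are natural. We write $AP$ for the output law of a channel $A$ on input law $P$, and $P(f)$ for $\int f\,dP$.

We are given a dictionary of channels $Q_1,\dots,Q_M$ from $\mathcal X$ to $\mathcal Y$, where $M\ge2$ and $|\mathcal X|\ge2$. Each channel may be nonlinear, random and content-dependent. A corrupted observation is generated by
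$$X\sim P,\qquad \theta\sim\pi\ \text{ independently of }X,\qquad Y\sim Q_\theta(\cdot\mid X).$$
Both $P$ and $\pi$ are unknown. The true channel is $Q_\pi=\sum_\theta\pi_\theta Q_\theta$, and the corrupted distribution is $P_Y=Q_\pi P$. A learner is *blind* if it is not told $\pi$.

We observe independent clean samples $X_1,\dots,X_n\sim P$. The corrupted dataset enters through a fitted model $G$ of $P_Y$. This model is independent of the clean samples, and we condition on it. Unlimited corrupted data corresponds to $G=P_Y$.

**Definition 1** (Leakage). The leakage of $(P,\pi)$ is
$$\chi(P,\pi)=\sum_\theta\pi_\theta\,\chi^2(Q_\theta P\,\|\,P_Y).$$

Since $\pi_\theta Q_\theta P\le P_Y$, the leakage is at most $M-1$. It is zero when all samples undergo the same unknown corruption.

### 2.2 Expectation-Maximization Methods

Given a channel $A$, a target law $G$ and a current model $\Pi$, EM draws $Z\sim G$. It then reconstructs $X$ from the posterior defined by $\Pi$ and $A$. If $Z$ is impossible under $A\Pi$, we draw $X$ from $\Pi$ instead. The reconstruction has density
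$$L(x)=\int g(z)\,A(dz\mid x)+g_\perp \tag{1}$$
with respect to $\Pi$. Here $g$ is the density of the absolutely continuous part of $G$ with respect to $A\Pi$, and $g_\perp$ is the mass of the singular part.

Let $\Pi_0$ be the initial model. Throughout the EM analysis we assume that
$$D_0:=D_{\rm KL}(P\|\Pi_0)<\infty.$$
With $A=Q_\pi$ and $G=P_Y$, the average $\widehat P$ of $T$ exact EM iterates satisfies
$$D_{\rm KL}(P_Y\|Q_\pi\widehat P)\le D_0/T. \tag{2}$$
Hosseintabar et al. (2025) prove this for DiffEM, and the underlying inequality goes back to Csiszár & Tusnády (1984). The error is measured after the channel because $P$ need not be identifiable. Equation 2 is our benchmark.

EMAC runs EM with an auxiliary channel $\widehat Q$ in place of $Q_\pi$, and mixes clean data into each M-step. It requires *alignment*, meaning $\widehat QP=\widehat QP_Y$.

### 2.3 Unpaired Learning and Aggregation

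Meanti et al. (2025) prove identifiability of a single operator under a nondegeneracy assumption. Levac et al. (2025) learn a distribution of blur kernels experimentally. Cao et al. (2026) give asymptotics for a low-dimensional correction shared by all samples. Rodriguez-Munoz et al. (2026) give geometric conditions under which transporting corrupted samples reduces Wasserstein error.

The closest finite-sample result we know is due to Appel & Kosoy (2025). Given finitely many convex sets of distributions, their prediction market has cumulative squared Hellinger distance to a true set that is logarithmic in the number of sets. Applied to the sets $\{\Pi:Q_\theta\Pi=P_Y\}$ on a finite space, it already gives a rate $\log M/n$ when $\pi$ is a point mass.

Our weight update follows their betting principle and the progressive mixture rule (Yang, 2000; Catoni, 2004). A related guarantee that holds for all hypotheses simultaneously appears in Bousquet et al. (2019). We also use Maurey's sampling argument, in the form of soft covering (Wyner, 1975). The same argument underlies the $\sqrt{\log M/n}$ rate of convex aggregation (Tsybakov, 2003), where the components are known. In our problem the components $Q_\theta P$ are unknown.

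## 3 MOTIVATION: LIMITATIONS OF ALIGNMENT

Let $\mathcal X=\mathcal Y=\mathbb F_2^d$, and let the dictionary contain all $M=2^d$ shifts $x\mapsto x+\theta$. This is additive noise with an arbitrary unknown law. Assume that $P\le2U$, where $U$ is uniform, and that some shift has probability at least $3/4$. The triangle inequality gives
$$\|Q_\pi\nu\|_1\ge\tfrac12\|\nu\|_1\quad\text{for every signed measure }\nu. \tag{3}$$
A learner who knows $\pi$ and $P_Y$ therefore needs no clean samples. A clean-only learner needs $\Omega(2^d)$, by the standard lower bound for learning a discrete distribution.

**Alignment can discard everything.** Suppose that $\widehat Q$ is fixed in advance and is aligned for every instance above. Then $\widehat QQ_\theta P=\widehat QP$ for every $\theta$ and every $P\le2U$. These distributions span all signed measures, so $\widehat Q(\cdot\mid x+\theta)=\widehat Q(\cdot\mid x)$ for all $x$ and $\theta$. The auxiliary channel must ignore its input.

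**The family of channels is large.** The law $\pi$ has $2^d-1$ parameters, so parameter counting gives no improvement over clean-only learning. Sampling a few shifts from $\pi$ produces a simple channel that acts on $P$ almost as $Q_\pi$ does. However, the two channels can act very differently on other distributions. Fitting the data through one such surrogate need not fit it through $Q_\pi$.

Our approach is to fit the data through all good surrogates at once. In this example, given $P_Y$, it reaches total variation error $\varepsilon$ with $O(d/\varepsilon^4)$ clean samples.

## 4 METHOD

A *candidate* is a pair $(A_i,G_i)$, read as the claim that $A_iP\approx G_i$. Most candidates may be false. We use a finite set of candidates with a prior $w$ of full support. The set always contains an idle candidate $0$ with a constant channel, whose reconstruction density is $L_0\equiv1$.

> **Algorithm 1** Blind-EM
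>
> **Require:** clean samples $X_1,\dots,X_n$; candidates $(A_i,G_i)$; prior $w$; initial model $\Pi_0$; number $K$ of EM steps per clean sample.
>
> Set $h_1=w$. For $t=1,\dots,n$:
>
> 1. For $k=(t-1)K,\dots,tK-1$:
>    - **E-step.** For every $i$, form the reconstruction density $L_{k,i}$ of Equation 1 from $(A_i,G_i,\Pi_k)$.
>    - **M-step.** Set $\bar L_k=\sum_ih_{t,i}L_{k,i}$ and $\Pi_{k+1}=\bar L_k\Pi_k$.
> 2. **Reweighting.** Summing over the same $K$ steps, set
> $$h_{t+1,i}=\frac1K\sum_k\frac{h_{t,i}L_{k,i}(X_t)}{\bar L_k(X_t)}.$$
>
> **Return** $\widehat P=\frac1{nK}\sum_{k=0}^{nK-1}\Pi_k$.

The M-step pools the reconstructions of all candidates. Consider the Bayes classifier that predicts which candidate produced a reconstruction in this pool. The reweighting step evaluates that classifier on the clean sample $X_t$. Clean samples are never added to the pool.

For an unknown mixture, the candidates are short averages of dictionary channels. For a tuple $\tau\in[M]^m$, set $Q_\tau=\frac1m\sum_{l=1}^mQ_{\tau_l}$. We also allow auxiliary channels $\widehat Q_1,\dots,\widehat Q_J$ on $\mathcal Y$, with fitted models $G_j$ of $\widehat Q_jP_Y$. The *mixture candidates* are
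$$(\widehat Q_jQ_\tau,\;G_j)\quad\text{with weight }J^{-1}(4M)^{-m},\qquad j\le J,\quad\tau\in[M]^m,\quad1\le m\le nM. \tag{4}$$
These weights sum to less than $1/3$, and the idle candidate receives the remainder. The basic case has $J=1$, $\widehat Q_1$ the identity, and $G_1=G$.

## 5 GUARANTEES

All proofs are in Appendix A. Expectations are over the clean samples, and the steps of Algorithm 1 are assumed exact.

### 5.1 Matching Known-Channel EM

**Theorem 1** (Simultaneous oracle inequality). *For every probability vector $\rho$ on the candidates, Algorithm 1 satisfies*
$$\mathbb E\sum_i\rho_iD_{\rm KL}(A_iP\|A_i\widehat P)\le\sum_i\rho_iD_{\rm KL}(A_iP\|G_i)+\frac{D_{\rm KL}(\rho\|w)}n+\frac{D_0}{nK}.$$

One output thus competes with every candidate in that candidate's own observation space. This includes the EMAC candidate $(\widehat Q,\widehat QP_Y)$, whether or not it is aligned.

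**Theorem 2** (Unknown mixtures). *Run Algorithm 1 with the candidates in Equation 4. Let $\chi_j=\sum_\theta\pi_\theta\chi^2(\widehat Q_jQ_\theta P\|\widehat Q_jP_Y)$ be the leakage after $\widehat Q_j$. For every $\pi$ and every $j$,*
$$\mathbb E\,D_{\rm KL}(\widehat Q_jP_Y\|\widehat Q_jQ_\pi\widehat P)\le D_{\rm KL}(\widehat Q_jP_Y\|G_j)+\frac{D_0}{nK}+2\sqrt{\frac{\chi_j\log(4M)}n}+\frac{\log(4MJ)}n.$$

The first term depends only on the corrupted data. The second is the benchmark in Equation 2 with $T=nK$, and it vanishes with more computation. Only the last two terms require clean samples. The algorithm does not need to know $\chi_j$.

**Proposition 1** (Bounds on leakage). *For every mixing law $\pi$:*

1. *If the dictionary consists of shifts of a finite abelian group and $P\le BU$, then $\chi(P,\pi)\le B-1$.*
2. *If it consists of shifts of $\mathbb R^d$ by vectors in a set of diameter $r$, and $\widehat Q_j$ adds $\mathcal N(0,\sigma^2I)$ noise, then $\chi_j\le e^{r^2/\sigma^2}-1$ for every $P$.*

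Part 1, Theorem 2, Equation 3 and Pinsker's inequality give the $O(d/\varepsilon^4)$ bound of Section 3. Theorem 2 also gives a design rule for auxiliary channels. They may leave clean and corrupted data easy to distinguish, provided that they bring the leakage well below $n/\log M$.

Equation 4 has exponentially many candidates. Under a pointwise leakage bound, $M^2$ modified reconstructions suffice.

**Theorem 3** (Polynomial-time variant). *Let $\mathcal X$ and $\mathcal Y$ be finite. Suppose that $Q_\theta P\le\Lambda P_Y$ whenever $\pi_\theta>0$, for a known $\Lambda\ge1$. There is a blind estimator, computable with ${\rm poly}(n,M,|\mathcal X|,|\mathcal Y|)$ real operations, such that*
$$\mathbb E\,d_{\rm TV}^2(Q_\pi\widehat P,G)\le3\Lambda\,d_{\rm TV}(P_Y,G)+7\sqrt{\frac{\Lambda\log(4M)}n}.$$

### 5.2 The Minimax Rate

We return to additive noise on $\mathbb F_2^d$, where $\log M=d\log2$. Let $\mathcal C(\bar\chi)$ contain all pairs $(P,\pi)$ with $\max_\theta\pi_\theta\ge3/4$ and $\chi(P,\pi)\le\bar\chi$.

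**Theorem 4** (Minimax price of an unknown channel). *There is an absolute constant $d_0$ such that, for $d\ge d_0$, $0\le\bar\chi\le2^{d/2}$ and $1\le n\le2^{d/10}$,*
$$\inf_{\widehat P}\ \sup_{(P,\pi)\in\mathcal C(\bar\chi)}\mathbb E\,d_{\rm TV}^2(\widehat P,P)\ \asymp\ \min\left\{1,\ \sqrt{\frac{\bar\chi d}n}+\frac dn\right\}.$$
*The infimum is over all estimators given $P_Y$ exactly and $n$ clean samples. The implied constants are absolute, and Blind-EM attains the rate.*

A learner who knows $\pi$ has zero risk on this class, so the entire rate is the cost of not knowing it. Equation 3 and Pinsker's inequality give
$$d_{\rm TV}^2(\widehat P,P)\le2D_{\rm KL}(P_Y\|Q_\pi\widehat P). \tag{5}$$
The lower bound therefore also applies to the loss in the basic case of Theorem 2.

### 5.3 Making a Known-Channel Learner Blind

When the channel is not invertible, a known-channel learner recovers the missing information from clean samples or from assumptions on $P$. We next compete with any such learner, measuring error on the clean distribution.

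**Theorem 5** (Reduction to a known channel). *Let $\mathcal X$ and $\mathcal Y$ be finite. Let $\mathcal P$ be any class of distributions satisfying $P\le B\Pi_0$, and let $\mathcal M$ be any class of mixing laws. Fix $G$, $\bar\chi\ge0$ and $\varepsilon,\delta,\alpha\in(0,1)$.*

*Suppose that each $\pi\in\mathcal M$ has a learner with the following guarantee. For every $P\in\mathcal P$ with $d_{\rm TV}(Q_\pi P,G)\le\delta$, it estimates $P$ to total variation error $\varepsilon$ from $n$ clean samples, with probability at least $1-\alpha$.*

*Then one blind learner, using*
$$n+O\left(\frac1{\varepsilon^2}\left[\frac{B^2(1+\bar\chi)\log|\mathcal X|\,\log M}{\delta^4}+\log\frac1\alpha\right]\right)$$
*clean samples, has error at most $4\varepsilon$ with probability at least $1-2\alpha$. This holds for every $(P,\pi)\in\mathcal P\times\mathcal M$ with $\chi(P,\pi)\le\bar\chi$ and $D_{\rm KL}(Q_\pi P\|G)\le\delta^2/(13B)$.*

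Neither class has to be convex or finite. In particular, $\mathcal M$ may exclude all the surrogates $Q_\tau$, on which the known-channel problem could be much harder.

**Theorem 6** (Limits of the reduction). *For arbitrarily large $M$, there are dictionaries, classes $\mathcal P,\mathcal M$ and laws $G$ with two properties:*

- *Each $\pi\in\mathcal M$ has exactly one $P\in\mathcal P$ with $d_{\rm TV}(Q_\pi P,G)\le1/20$, so a known-channel learner needs no clean samples.*
- *Each $P\in\mathcal P$ has a $\pi\in\mathcal M$ with $Q_\pi P=G$ and zero leakage.*

*Nevertheless, a blind learner with error at most $1/5$ and success probability at least $1/2$ needs:*

1. *$\Omega(\log|\mathcal X|)$ clean samples, in an instance with $B=2$ and $|\mathcal X|=2^M$;*
2. *$M^{1-o(1)}$ clean samples, in an instance with no density bound and $\log|\mathcal X|=M^{o(1)}$.*

The second lower bound exceeds every polynomial in $\log|\mathcal X|$ and $\log M$.

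## REFERENCES

S. Aaronson. Limitations of quantum advice and one-way communication. *Theory of Computing*, 2005.

S. Aaronson, X. Chen, E. Hazan, S. Kale, and A. Nayak. Online learning of quantum states. *NeurIPS*, 2018.

B. Alon, A. Beimel, and O. Lasri. Simplified PIR and CDS protocols and improved linear secret-sharing schemes. *Cryptology ePrint Archive*, 2024.

Anonymous. EMAC-Diffusion: Learning clean distributions from unknown corruptions via expectation maximization. Submission to ICLR 2027, 2026.

A. Appel and V. Kosoy. Regret bounds for robust online decision making. arXiv:2504.06820, 2025.

O. Bousquet, D. Kane, and S. Moran. The optimal approximation factor in density estimation. *COLT*, 2019.

S. Cao et al. When unpaired sets support shared-corruption calibration: Moment geometry and two-sample precision. arXiv:2609.26209, 2026.

O. Catoni. *Statistical Learning Theory and Stochastic Optimization*. Springer, 2004.

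I. Csiszár and G. Tusnády. Information geometry and alternating minimization procedures. *Statistics & Decisions*, Supplement 1, 1984.

G. Daras, A. Rodriguez-Munoz, A. Klivans, A. Torralba, and C. Daskalakis. Ambient Diffusion Omni: Training good models with bad data. arXiv:2506.10038, 2025.

L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

Z. Dvir and S. Gopi. 2-server PIR with subpolynomial communication. *Journal of the ACM*, 2016.

V. Grolmusz. Superpolynomial size set-systems with restricted intersections mod 6 and explicit Ramsey graphs. *Combinatorica*, 2000.

D. Hosseintabar, F. Chen, G. Daras, A. Torralba, and C. Daskalakis. DiffEM: Learning from corrupted data with diffusion models via expectation maximization. arXiv:2510.12691, 2025.

B. Levac et al. Double blind imaging with generative modeling. arXiv:2503.21501, 2025.

T. Liu, V. Vaikuntanathan, and H. Wee. Conditional disclosure of secrets via non-linear reconstruction. *CRYPTO*, 2017.

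H. Lu, Y. Yu, and D. Lo. SFBD-OMNI: Bridge models for lossy measurement restoration with limited clean samples. arXiv:2512.17051, 2025.

G. Meanti, T. Ryckeboer, M. Arbel, and J. Mairal. Unsupervised imaging inverse problems with diffusion distribution matching. arXiv:2506.14605, 2025.

A. Rodriguez-Munoz, A. Klivans, A. Torralba, C. Daskalakis, and G. Daras. Self-cleaning diffusion models. arXiv:2612.09537, 2026.

A. Tsybakov. Optimal rates of aggregation. *COLT*, 2003.

A. Wyner. The common information of two dependent random variables. *IEEE Transactions on Information Theory*, 1975.

Y. Yang. Mixing strategies for density estimation. *Annals of Statistics*, 2000.

## A THEORY

### A.1 The oracle inequality

We first analyze Algorithm 1 for general reconstruction rules, which Theorem 3 will also need.

**Lemma 1** (Joint potential). *Suppose that candidate $i$ measurably assigns to each model $\Pi$ a probability density $L_i$ with respect to $\Pi$, with $L_0\equiv1$. Let $\rho$ be a probability vector, $F\ge0$ a convex function, and $c$ a finite constant. Assume that*
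$$\sum_i\rho_iP(\log L_i)\ge F(\Pi)-c\qquad\text{whenever }D_{\rm KL}(P\|\Pi)<\infty.$$
*Then Algorithm 1, run with these densities, satisfies*
$$\mathbb EF(\widehat P)\le c+\frac{D_{\rm KL}(\rho\|w)}n+\frac{D_0}{nK}.$$

*Proof.* Write $D_k=D_{\rm KL}(P\|\Pi_k)$. The idle weight stays positive and $\bar L_k\ge h_{t,0}$. Hence every $D_k$ is finite, and
$$P(\log\bar L_k)=D_k-D_{k+1}. \tag{6}$$
The variational formula for KL gives $P(\log(1+L_{k,i}))\le D_k+\log2$. Together with the hypothesis, this makes $\log L_{k,i}$ integrable under $P$ whenever $\rho_i>0$.

By concavity of the logarithm, summing over the steps $k$ of round $t$,
$$\log h_{t+1,i}\ge\log h_{t,i}+\frac1K\sum_k\big[\log L_{k,i}(X_t)-\log\bar L_k(X_t)\big]. \tag{7}$$
The functions $L_{k,i}$ and $\bar L_k$ in this round depend only on $X_1,\dots,X_{t-1}$. Define
$$\Phi_t=D_{\rm KL}(\rho\|h_t)+D_{(t-1)K}/K\ \ge0.$$
Average Equation 7 over $i\sim\rho$ and $X_t\sim P$, and apply Equation 6. This gives
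$$\mathbb E[\Phi_{t+1}\mid X_1,\dots,X_{t-1}]+\frac1K\sum_kF(\Pi_k)\le\Phi_t+c.$$
Taking expectations and summing over $t$ yields
$$\frac1K\sum_{k=0}^{nK-1}\mathbb EF(\Pi_k)\le\Phi_1+nc.$$
Divide by $n$ and use convexity of $F$. □

*Proof of Theorem 1.* We may assume that the right-hand side is finite. Fix $i$ with $\rho_i>0$ and a model $\Pi$ with $D_{\rm KL}(P\|\Pi)<\infty$. Both $D_{\rm KL}(A_iP\|A_i\Pi)$ and $D_{\rm KL}(A_iP\|G_i)$ are finite. Almost everywhere under $A_iP$, the function $g$ in Equation 1 satisfies
$$\log g=\log\frac{dA_iP}{dA_i\Pi}-\log\frac{dA_iP}{dG_i}.$$
Dropping $g_\perp$ and applying Jensen's inequality, we obtain
$$P(\log L_i)\ge(A_iP)(\log g)=D_{\rm KL}(A_iP\|A_i\Pi)-D_{\rm KL}(A_iP\|G_i).$$
Apply Lemma 1 with $F(\Pi)=\sum_i\rho_iD_{\rm KL}(A_iP\|A_i\Pi)$ and $c=\sum_i\rho_iD_{\rm KL}(A_iP\|G_i)$. □

### A.2 Unknown mixtures

**Lemma 2** (Soft covering). *If $\tau\sim\pi^{\otimes m}$, then*
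$$\mathbb E_\tau D_{\rm KL}(Q_\tau P\|G)\le D_{\rm KL}(Q_\pi P\|G)+\chi(P,\pi)/m.$$

*Proof.* Since $\mathbb E_\tau Q_\tau P=P_Y$, the left-hand side equals $D_{\rm KL}(P_Y\|G)+\mathbb E_\tau D_{\rm KL}(Q_\tau P\|P_Y)$. The density $dQ_\tau P/dP_Y$ is an average of $m$ independent, identically distributed functions with mean one. Therefore $\mathbb E_\tau\chi^2(Q_\tau P\|P_Y)=\chi(P,\pi)/m$. The claim follows from $D_{\rm KL}\le\chi^2$. □

*Proof of Theorem 2.* Fix $j$ and take
$$m=\max\Big\{1,\Big\lceil\sqrt{n\chi_j/\log(4M)}\Big\rceil\Big\}.$$
Since $\chi_j\le M-1$, we have $m\le nM$. Let $\rho$ be the law of the candidate $(j,\tau)$ with $\tau\sim\pi^{\otimes m}$. Then $D_{\rm KL}(\rho\|w)\le m\log(4M)+\log J$.

Joint convexity of KL transfers the guarantee from the surrogates to the true channel:
$$D_{\rm KL}(\widehat Q_jP_Y\|\widehat Q_jQ_\pi\widehat P)\le\mathbb E_\tau D_{\rm KL}(\widehat Q_jQ_\tau P\|\widehat Q_jQ_\tau\widehat P).$$
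This step is valid because the same $\widehat P$ serves every $\tau$. Now apply Theorem 1, and then Lemma 2 for the dictionary $(\widehat Q_jQ_\theta)_\theta$. The expected error is at most
$$D_{\rm KL}(\widehat Q_jP_Y\|G_j)+\frac{\chi_j}m+\frac{m\log(4M)+\log J}n+\frac{D_0}{nK}.$$
Substituting $m$ completes the proof. □

*Proof of Proposition 1.* In part 1, $P(y-\theta)\le BU(y)$. Summing over the support of $P_Y$,
$$1+\chi(P,\pi)=\sum_y\frac{\sum_\theta\pi_\theta P(y-\theta)^2}{P_Y(y)}\le\sum_yBU(y)\le B.$$
In part 2, convexity in the second argument and data processing give
$$\chi_j\le\sum_{\theta,\theta'}\pi_\theta\pi_{\theta'}\,\chi^2\big(\mathcal N(\theta,\sigma^2I)\,\|\,\mathcal N(\theta',\sigma^2I)\big).$$
Each divergence equals $e^{\|\theta-\theta'\|^2/\sigma^2}-1$. □

### A.3 The polynomial-time variant

*Proof of Theorem 3.* Set
$$\Gamma=\frac{2\log(4M)}n,\qquad\eta=\sqrt{\frac\Gamma{3\Lambda}},\qquad\gamma=\frac{3\eta\Lambda}2,\qquad\nu=d_{\rm TV}(P_Y,G).$$
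If $3\Lambda\Gamma>1$, the claimed bound exceeds one. We may therefore assume that $\gamma\le1/2$.

For a current model $\Pi$, let $E_\theta=\{y:Q_\theta\Pi(y)>\Lambda G(y)\}$. Let $\phi_\theta=\min\{Q_\theta\Pi/G,\Lambda\}$, with value zero where $G=0$. For each pair $(\theta,\theta')$, define
$$u(x)=\sum_yQ_\theta(y\mid x)\big[\phi_{\theta'}(y)+2\cdot\mathbf 1_{E_\theta}(y)\big],\qquad L_{\theta\theta'}=\frac{e^{-\eta u}}{\Pi(e^{-\eta u})}.$$
Run Algorithm 1 with these densities, giving weight $1/(2M^2)$ to each pair and $1/2$ to the idle candidate. Take $\Pi_0$ uniform and $K=\lceil\log|\mathcal X|\rceil$. The operation count is polynomial.

We have $0\le u\le3\Lambda$, and $e^{-z}\le1-z+z^2/2$ for $z\ge0$. Hence $\log\Pi(e^{-\eta u})\le-\eta(1-\gamma)\Pi(u)$, which gives
$$\eta^{-1}P(\log L_{\theta\theta'})\ge(1-\gamma)\big[\Pi(u)-P(u)\big]-\gamma P(u). \tag{8}$$

We average this inequality under $\rho=\pi\otimes\pi$. Put $\phi=\sum_\theta\pi_\theta\phi_\theta$, $V=G((\phi-1)^2)$, and
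$$\xi=1-G(\phi)=\sum_\theta\pi_\theta(Q_\theta\Pi-\Lambda G)(E_\theta)\in[0,1].$$
Since $Q_\pi\Pi\ge\phi G$ and $0\le\phi\le\Lambda$,
$$(Q_\pi\Pi)(\phi)-P_Y(\phi)\ge G(\phi^2-\phi)-\Lambda\nu=V-\xi-\Lambda\nu.$$
The pointwise leakage bound gives
$$\sum_\theta\pi_\theta(Q_\theta\Pi-Q_\theta P)(E_\theta)\ge\xi-\Lambda\nu.$$
The average of $\Pi(u)-P(u)$ is therefore at least $V+\xi-3\Lambda\nu$. The average of $P(u)$ is at most $3+\Lambda\nu$.

Comparing both $Q_\pi\Pi$ and $G$ with $\phi G$ gives $2d_{\rm TV}(Q_\pi\Pi,G)\le\xi+\sqrt V$. Thus $V+\xi\ge2d_{\rm TV}^2(Q_\pi\Pi,G)$. The averaged right-hand side of Equation 8 is then at least
$$d_{\rm TV}^2(Q_\pi\Pi,G)-3\Lambda\nu-3\gamma.$$
Finally, $D_{\rm KL}(\rho\|w)/n+D_0/(nK)\le(\log(2M^2)+1)/n\le\Gamma$. Lemma 1 yields
$$\mathbb E\,d_{\rm TV}^2(Q_\pi\widehat P,G)\le3\Lambda\nu+3\gamma+\Gamma/\eta=3\Lambda\nu+\tfrac52\sqrt{3\Lambda\Gamma}.$$
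This proves the claim because $\frac52\sqrt6<7$. □

### A.4 The minimax rate

We use Fano's inequality in the following form. Suppose that $N$ distributions each have KL divergence at most $\kappa$ from a common distribution. Then any rule that identifies them from $n$ samples has average error probability at least $1-(n\kappa+\log2)/\log N$.

**Lemma 3** (Well-separated translates). *Let $H$ be a binary vector space of dimension at least $4\ell+1$. There are a mean-zero function $\beta:H\to\{\pm1\}$ and a set $V\subset H$ of size $2^\ell$ with the following property. Under the uniform law, every $f=\sum_{v\in V}c_v\beta(\cdot+v)$ satisfies*
$$\mathbb Ef^2=\|c\|_2^2,\qquad\mathbb E|f|\ge\|c\|_2/\sqrt3.$$

*Proof.* Use coordinates $x_0\in\mathbb F_2$ and $x_1,x_2\in\mathbb F_2^{2\ell}$, and set $\beta(x)=(-1)^{x_0+x_1\cdot x_2}$. Place $V=\{(t,t^3):t\in\mathbb F_{2^\ell}\}$ in the $x_2$ coordinates. Then $\beta(x+v)=\beta(x)(-1)^{x_1\cdot v}$, so the translates are orthonormal.

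For $t\ne t'$, the values $t+t'$ and $t^3+t'^3$ determine $tt'$, and hence $\{t,t'\}$. Four elements of $V$ therefore sum to zero only when they are equal in pairs. This gives $\mathbb Ef^4\le3\|c\|_2^4$. Hölder's inequality gives $\mathbb E|f|\ge(\mathbb Ef^2)^{3/2}/(\mathbb Ef^4)^{1/2}$, which completes the proof. □

*Proof of Theorem 4.* The upper bound follows from Theorem 2 and Equation 5, with $G=P_Y$, $\Pi_0=U$ and $K=1$.

For the lower bound, we construct many pairs with the same corrupted distribution. Set $\ell=\lfloor(d-2)/8\rfloor$, and assume until the last step that $\bar\chi>0$.

**Parameters.** If $\bar\chi\le200/64$, take $b=1$ and $\epsilon^2=\bar\chi/200$. Otherwise take $\epsilon=1/8$, and let $b$ be the largest power of two not exceeding $64\bar\chi/200$. In both cases,
$$\epsilon\le\tfrac18,\qquad\epsilon^2\ge\frac{\min\{1,\bar\chi\}}{200},\qquad\frac{\bar\chi}{400}\le b\epsilon^2\le\frac{\bar\chi}{200}.$$
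Write $b=2^a$ and $\mathbb F_2^d=\mathbb F_2^a\times H$. Since $a\le d/2$, Lemma 3 applies to $H$. Put
$$s=\big\lceil50\epsilon\sqrt{n/(bd)}\big\rceil.$$
For large $d$, we have $s\le\lceil\sqrt n\rceil\le2^{\ell/2}$.

**Noise laws.** Choose disjoint sets $V_1,\dots,V_s\subset V$ of size $q=\lfloor2^\ell/s\rfloor$. Consider words $\omega=(\omega_{uj})$ with $u\in\mathbb F_2^a$, $j\le s$ and $\omega_{uj}\in V_j$.

At most $2^{bs}q^{bs/2}$ words lie within Hamming distance $bs/2$ of a given word. Greedy selection therefore gives a set $\Omega$ with pairwise distances at least $bs/2$. For large $d$, its size satisfies
$$\log|\Omega|\ge bs\log(\sqrt q/2)\ge bsd/100.$$
Define
$$\lambda_\omega=\frac1{bs}\sum_{u,j}\delta_{(u,\omega_{uj})},\qquad\pi_\omega=\tfrac34\delta_0+\tfrac14\lambda_\omega.$$
The convolution inverse $\pi_\omega^{-1}=\frac43\sum_{k\ge0}(-\frac13)^k\lambda_\omega^{*k}$ has $\ell_1$ norm at most $2$.

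**Clean distributions.** Let $U_H$ be uniform on $\{0\}\times H$, and let $\zeta=\beta U_H$. The signed measure $\zeta$ has total mass zero. Set
$$P_\omega=\tfrac12(U_H+U)+\epsilon\,\pi_\omega^{-1}*\zeta.$$
Since $\lambda_\omega*U_H=U$, we have $|\pi_\omega^{-1}*\zeta|\le\frac43U_H+\frac23U$. Thus $P_\omega$ is a probability distribution, with
$$\tfrac13(U_H+U)\le P_\omega\le\tfrac23(U_H+U).$$
Its corrupted distribution does not depend on $\omega$:
$$\pi_\omega*P_\omega=\tfrac38U_H+\tfrac58U+\epsilon\zeta=:G\ \ge\tfrac58U.$$

We check the leakage in the two cases.

- Every shift of $P_\omega$ is at most $\frac43bU\le3bG$. When $\epsilon=1/8$, the leakage is therefore at most $3b=192b\epsilon^2\le\bar\chi$.
- When $b=1$, every shift of $P_\omega$ differs from $G$ by at most $3\epsilon U$. The leakage is then at most $15\epsilon^2\le\bar\chi$.

Hence every pair $(P_\omega,\pi_\omega)$ lies in $\mathcal C(\bar\chi)$.

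**Distances.** For distinct $\omega,\omega'\in\Omega$, put $W=(\lambda_{\omega'}-\lambda_\omega)*\zeta$. Then
$$P_\omega-P_{\omega'}=\tfrac\epsilon4\,\pi_\omega^{-1}*\pi_{\omega'}^{-1}*W. \tag{9}$$
On the coset $\{u\}\times H$, the density $W/U$ equals
$$\frac1s\sum_j\big[\beta(\cdot+\omega'_{uj})-\beta(\cdot+\omega_{uj})\big].$$
Let $r_u\le s$ count the indices $j$ at which the two words differ in row $u$. Lemma 3, the inequality $\sqrt{r_u}\ge r_u/\sqrt s$, and $\sum_ur_u\ge bs/2$ give
$$\|W\|_1\ge\frac1b\sum_u\frac{\sqrt{2r_u/3}}s\ge\frac1{\sqrt{6s}},\qquad\|W/U\|^2_{L^2(U)}\le\frac2s.$$

Convolving Equation 9 with the probability measure $\pi_\omega*\pi_{\omega'}$ cannot increase its $\ell_1$ norm. This bounds the total variation distance from below. For KL, we apply Young's convolution inequality to Equation 9, and use $P_{\omega'}\ge U/3$ and $D_{\rm KL}\le\chi^2$. We obtain
$$d_{\rm TV}(P_\omega,P_{\omega'})\ge\frac\epsilon{20\sqrt s},\qquad D_{\rm KL}(P_\omega\|P_{\omega'})\le\frac{6\epsilon^2}s.$$

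Our choice of $s$ ensures that $6n\epsilon^2/s\le bsd/400$. For large $d$, Fano's inequality gives error probability at least $1/2$. The minimax risk is therefore at least a constant times
$$\frac{\epsilon^2}s\ \gtrsim\ \min\Big\{\epsilon^2,\sqrt{b\epsilon^2d/n}\Big\}\ \gtrsim\ \min\Big\{1,\ \bar\chi,\ \sqrt{\bar\chi d/n}\Big\}. \tag{10}$$

**Zero leakage.** Now take $H=\mathbb F_2^d$ and $\epsilon^2=\min\{1/64,\ell/(20n)\}$. For $v\in V$, let $P_v=(1+\epsilon\beta(\cdot+v))U$ and $\pi=\delta_v$. These pairs have zero leakage and a common corrupted distribution.

By Lemma 3, their pairwise total variation distances are at least $\epsilon/3$, and their KL divergences are at most $3\epsilon^2$. Fano's inequality gives risk $\gtrsim\min\{1,d/n\}$ for every $\bar\chi\ge0$.

This last bound proves the theorem when $\bar\chi<d/n$. Equation 10 proves it when $\bar\chi\ge d/n$. □

### A.5 Reduction to a known channel

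We construct a short list of mixing laws from $\mathcal M$, one of which is compatible with the true $P$. The main step is to express compatibility as a bounded quadratic form in $P$.

The next lemma is a form of the compression argument for quantum states (Aaronson, 2005; Aaronson et al., 2018). Its proof uses the Golden–Thompson inequality, ${\rm tr}\,e^{S+E}\le{\rm tr}(e^Se^E)$ for symmetric matrices $S$ and $E$.

**Lemma 4** (Covering quadratic forms). *Let $\mathcal E$ be a finite family of symmetric $N\times N$ matrices with $0\preceq E\preceq I$, and let $\gamma>0$. The unit sphere can be partitioned into at most $(2|\mathcal E|+1)^{(\log N)/\gamma}$ classes such that any $v,v'$ in the same class satisfy*
$$v^\top Ev\le4\,v'^\top Ev'+5\gamma\qquad\text{for all }E\in\mathcal E.$$

*Proof.* Fix a unit vector $v$. For symmetric $S$, let $\Psi(S)=\log{\rm tr}\,e^S-v^\top Sv$. Then $\Psi\ge0$ and $\Psi(0)=\log N$. Write $p_E=v^\top Ev$ and $q_E={\rm tr}(e^SE)/{\rm tr}\,e^S$.

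We have $e^E\preceq I+2E$ and $e^{-E}\preceq I-E/2$. Golden–Thompson therefore gives
$$\Psi(S+E)-\Psi(S)\le2q_E-p_E,\qquad\Psi(S-E)-\Psi(S)\le p_E-q_E/2.$$
Start from $S=0$. While one of these right-hand sides is below $-\gamma$, make the first such update in a fixed ordering. The process stops after at most $(\log N)/\gamma$ updates. At that point, $p_E\le2q_E+\gamma$ and $q_E\le2p_E+2\gamma$ for every $E$.

Group unit vectors by their sequence of updates. This gives the stated number of classes. Vectors in one class share the final values $q_E$, so combining the two inequalities proves the claim. □

**Lemma 5** (Compatibility as a quadratic form). *For a channel $A$ from $\mathcal X$ to $\mathcal Y$ and a distribution $P\le B\Pi_0$, define*
$$\Delta_A(P)=\frac12\sum_y\frac{(AP(y)-G(y))^2}{B\,A\Pi_0(y)+G(y)},$$
*with $0/0=0$. Then $\Delta_A(P)$ is convex in $A$, and*
$$d_{\rm TV}^2(AP,G)/B\le\Delta_A(P)\le D_{\rm KL}(AP\|G).$$
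*Moreover, $\Delta_A(P)=v_P^\top E_Av_P$. Here the unit vector $v_P\in\mathbb R^{|\mathcal X|+2}$ does not depend on $A$, and the matrix $0\preceq E_A\preceq I$ does not depend on $P$.*

*Proof.* Convexity follows from joint convexity of $(p,q)\mapsto p^2/q$. Cauchy–Schwarz gives $4d_{\rm TV}^2(AP,G)\le2(B+1)\Delta_A(P)$, which implies the lower bound because $B\ge1$. For the upper bound, $AP\le B\,A\Pi_0$ gives
$$\Delta_A(P)\le\frac12\sum_y\frac{(AP-G)^2}{AP+G}\le\sum_y\big(\sqrt{AP}-\sqrt G\big)^2\le D_{\rm KL}(AP\|G).$$

Set $u_P=P/\sqrt{B\Pi_0}$, so that $\|u_P\|_2\le1$. Define
$$v_P=\tfrac1{\sqrt2}\Big(u_P,\ 1,\ \sqrt{1-\|u_P\|_2^2}\Big)$$
and the linear map
$$T_A(u,t,t')(y)=\frac{\sum_xA(y\mid x)\sqrt{B\Pi_0(x)}\,u(x)-tG(y)}{\sqrt{B\,A\Pi_0(y)+G(y)}}.$$
By Cauchy–Schwarz, the square of this expression is at most $\sum_xA(y\mid x)u(x)^2+t^2G(y)$. Summing over $y$ shows that $T_A$ is a contraction. Since $\|T_Av_P\|_2^2=\Delta_A(P)$, we may take $E_A=T_A^\top T_A$. □

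*Proof of Theorem 5.* Let $\gamma=\delta^2/(13B)$ and $m=\lceil(1+\bar\chi)/\gamma\rceil$. Apply Lemma 4 to the matrices $E_{Q_\tau}$ with $\tau\in[M]^m$.

Call $(P',\pi')\in\mathcal P\times\mathcal M$ *plausible* if $\chi(P',\pi')\le\bar\chi$ and $D_{\rm KL}(Q_{\pi'}P'\|G)\le\gamma$. For each class containing $v_{P'}$ for some plausible pair, choose one such pair and put $\pi'$ in a list $\mathcal L$. This uses no clean samples, and
$$\log|\mathcal L|\le\frac{\log(|\mathcal X|+2)}\gamma\,\log(2M^m+1)=O\left(\frac{B^2(1+\bar\chi)\log|\mathcal X|\log M}{\delta^4}\right).$$

The true pair $(P,\pi)$ is plausible. Let $(P',\pi')$ be the pair chosen for the class of $v_P$, and draw $\tau\sim\pi'^{\otimes m}$. Lemmas 5, 4 and 2 give
$$\Delta_{Q_{\pi'}}(P)\le\mathbb E_\tau\Delta_{Q_\tau}(P)\le4\,\mathbb E_\tau\Delta_{Q_\tau}(P')+5\gamma\le4\Big(\gamma+\frac{\bar\chi}m\Big)+5\gamma\le13\gamma.$$
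By Lemma 5, $d_{\rm TV}(Q_{\pi'}P,G)\le\delta$. The guarantee of the learner for $\pi'$ therefore applies to $P$, even if $\pi'$ is far from $\pi$.

Run the learners for all members of $\mathcal L$ on the same $n$ clean samples. With probability at least $1-\alpha$, one output is within $\varepsilon$ of $P$.

Finally, apply the minimum-distance estimator (Devroye & Lugosi, 2001, Chapter 6) to these outputs. Given $N$ distributions and $O(\varepsilon^{-2}\log(2N/\alpha))$ fresh samples, it returns one whose total variation error is at most three times the best error plus $\varepsilon$, with probability at least $1-\alpha$. A union bound completes the proof. □

### A.6 Limits of the reduction

*Proof of Theorem 6.* For independent uniform subsets $S,S'\subset[M]$, Hoeffding's inequality gives $\Pr(|S\setminus S'|<M/8)\le e^{-M/32}$. For large $M$, a union bound therefore yields a family $\mathcal F$ with $\log|\mathcal F|=\Omega(M)$ and $|S\setminus S'|\ge M/8$ for all distinct members.

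In both parts, $\mathcal M$ consists of the uniform laws $\pi_S$ on the sets $S\in\mathcal F$. The class $\mathcal P$ contains one distribution $P_S$ for each $S\in\mathcal F$, and $G$ is uniform.

**Part 1.** Let $\mathcal X=\mathcal Y=\{\pm1\}^M$, and let $Q_i$ replace bit $i$ by a uniform bit. Set
$$P_S=\Big(1+\prod_{i\in S}x_i\Big)U\ \le2U.$$
Then $Q_iP_S=U$ for $i\in S$, and $Q_iP_S=P_S$ otherwise. Thus $(P_S,\pi_S)$ has corrupted distribution $G$ and zero leakage. For $S'\ne S$,
$$d_{\rm TV}(Q_{\pi_S}P_{S'},G)=\frac{|S\setminus S'|}{2|S|}\ge\frac1{16}.$$
The distributions $P_S$ are at pairwise distance $1/2$, so an estimate with error at most $1/5$ identifies $S$. Since $D_{\rm KL}(P_S\|U)=\log2$, Fano's inequality requires $n=\Omega(M)=\Omega(\log|\mathcal X|)$.

**Part 2.** We use the matching vectors of Grolmusz (2000), in the form used by Dvir & Gopi (2016). For arbitrarily large $M$, there are vectors $u_i,v_i$ over $\mathbb Z_6$, indexed by $i\in[M]$ and of dimension $M^{o(1)}$, such that
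$$u_i\cdot v_i=0,\qquad u_i\cdot v_j\in\{1,3,4\}\quad(i\ne j).$$
The encoding below adapts constructions for private information retrieval and conditional disclosure of secrets (Dvir & Gopi, 2016; Liu et al., 2017; Alon et al., 2024).

Reduce $(1,u_i)$ and $(1,-v_i)$ modulo $2$ to obtain $a_i,b_i\in\mathbb F_2^\ell$. Reduce them modulo $3$ to obtain $a_i',b_i'\in\mathbb F_3^\ell$. Here $\ell=M^{o(1)}$. We have $a_i\cdot b_i=1$ and $a_i'\cdot b_i'=1$. For $i\ne j$, at least one of $a_i\cdot b_j$ and $a_i'\cdot b_j'$ is zero.

Let $P_S^\circ$ be the law of $(r,z)$, where $r$ is uniform on $\mathbb F_2^\ell$ and
$$z=\sum_{j\in S}(-1)^{r\cdot b_j}b_j'\in\mathbb F_3^\ell.$$
On input $(r,z)$, the channel $Q_i^\circ$ outputs
$$(r+ta_i,\ \ a_i'\cdot z+\xi)\in\mathbb F_2^\ell\times\mathbb F_3.$$
Here $t$ is an independent uniform bit. The variable $\xi\in\{0,1\}$ has mean $1/3$ if $r\cdot b_i=0$, and mean $2/3$ otherwise.

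Under $P_S^\circ$, we can write
$$a_i'\cdot z=c(r)+\mathbf 1_{\{i\in S\}}(-1)^{r\cdot b_i},\qquad c(r)=\sum_{j\in S\setminus\{i\}}(-1)^{r\cdot b_j}(a_i'\cdot b_j').$$
Every nonzero term of $c$ has $a_i\cdot b_j=0$, so $c(r+a_i)=c(r)$. The first output $r'=r+ta_i$ is uniform. Given $r'$, the value $c(r)=c(r')$ is fixed and the bit $r\cdot b_i$ is uniform. There are two cases.

- If $i\in S$, the second output minus $c(r')$ equals $1$, $0$ and $2$ with probabilities $\frac12\cdot\frac23$, $\frac12\cdot\frac23$ and $\frac16+\frac16$. Hence $Q_i^\circ P_S^\circ$ is exactly uniform.
- If $i\notin S$, the second output lies in $c(r')+\{0,1\}$. Hence $Q_i^\circ P_S^\circ$ is supported on two thirds of the output space.

Take $T=O(\log M)$ with $(2/3)^T\le1/(16M)$. Set $P_S=(P_S^\circ)^{\otimes T}$ and $Q_i=(Q_i^\circ)^{\otimes T}$. Then $\log|\mathcal X|=T\ell\log6=M^{o(1)}$. Each pair $(P_S,\pi_S)$ has corrupted distribution $G$ and zero leakage.

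For $S'\ne S$, consider the union of the supports of $Q_iP_{S'}$ over $i\notin S'$. It has probability at most $1/16$ under $G$, and at least $1/8$ under $Q_{\pi_S}P_{S'}$. Hence $d_{\rm TV}(Q_{\pi_S}P_{S'},G)\ge1/16$.

Data processing through any $Q_i$ with $i\in S\setminus S'$ gives $d_{\rm TV}(P_S,P_{S'})\ge15/16$. An estimate with error at most $1/5$ therefore identifies $S$. Since $D_{\rm KL}(P_S\|U)\le\log|\mathcal X|$, Fano's inequality requires
$$n=\Omega(M/\log|\mathcal X|)=M^{1-o(1)}.$$
This completes the proof. □

### A.7 Discussion

These results separate the roles of the two datasets. Corrupted samples pay for modeling $P_Y$. Clean samples pay for the unknown channel, at a cost controlled by the leakage and by $\log M$. When the channel loses information, clean samples must also supply whatever a known-channel learner would have needed.

The guarantees have several limits:

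- The choice of corruption must be independent of the sample, although each dictionary channel may depend on content.
- The corrupted dataset must be large enough to fit $P_Y$, or its image under an auxiliary channel.
- Leakage can be as large as $M-1$. Theorem 4 proves its necessity in the worst case, and particular dictionaries may be easier.
- The EM analysis assumes exact updates and does not cover errors from training neural networks.
- Theorem 3 is polynomial in the sizes of the spaces, which may be exponential in the dimension.
- The reduction in Theorem 5 is statistical. We do not claim that it is computationally efficient, or that its powers of $B$ and $\delta$ are optimal.
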